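\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,textwidth=6.5in,textheight=680pt,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F_n^{\rm sig}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Es}{\mathsf E_{\rm s}}
\newcommand{\Ec}{\mathsf E_{\rm c}}

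\title{\textbf{A Short Proof of the Return Bound for Actor--Critic Learning
with Minimax Critics and Reflected Langevin Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Kang, Shu and Ying bound the return gap of an actor--critic method
whose critic is a derivative-penalized sigmoid network and whose actor is a
projected Langevin chain. We give a short, self-contained proof of this
bound under the same assumptions, including the critic and sampling theorems
on which it rests. The chain is compared with one reflected process that is
steered toward it, so the exact Langevin diffusion is never needed. The
approximating network iterates the double-angle formula, and Cauchy's
estimate controls its derivatives. A single relative entropy carries the
critic error to the return. The argument also removes from the
discretization term a factor of at least $\sqrt{L_{b,n}/\tau}$, where
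$L_{b,n}$ is the Lipschitz bound for the drift and $\tau$ is the temperature.

\medskip\noindent\textbf{Keywords:}
actor--critic learning, log-Sobolev inequality, projected Langevin sampling,
sigmoid network approximation
\end{abstract}

\section{Introduction}

In reinforcement learning with continuous actions, a fitted action-value
function $\widehat Q$ defines a Gibbs policy with density proportional to
$e^{\widehat Q/\tau}$. A Langevin chain driven by $\nabla_a\widehat Q$ samples
this policy approximately. \citet{huang2026} analyze policy iteration built
on this idea, with a neural critic estimated from $n$ transitions per update.
Their main result, Theorem~4.9, bounds the gap to the optimal return by five
terms: outer iteration, temperature, discretization, mixing and estimation.
It rests on risk bounds for the critic and its gradient (their Theorem~4.3)
and on a sampling bound that is uniform in time (their Theorem~4.6).

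Most of the length of their proof comes from two tasks. The first is to
compare the projected chain with the exact reflected diffusion. This takes an
eigenfunction expansion, two uses of Girsanov's theorem, a log-Harnack
inequality, Lipschitz bounds for the semigroup and a block decomposition. The
second is to follow high-order derivatives through the layers of a sigmoid
network. We show that both tasks can be avoided.

\subsection{Contributions}

We prove all three theorems, with bounds at least as strong as the original
ones. No lemma of \citet{huang2026} is assumed. There are three
simplifications.

\begin{enumerate}[leftmargin=2.1em,label=\textbf{(\roman*)}]
\item \textbf{One comparison process.}
We give a continuous reflected process the drift and noise of the chain, plus
a pull toward the chain. A scalar one-step inequality keeps the two close for
all time. The process then has nearly the Langevin drift, and one entropy
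computation bounds mixing and discretization together.

\item \textbf{Network derivatives from Cauchy's estimate.}
Two sigmoid units approximate the map $x\mapsto x^2-2$, whose iterates produce
cosines and hence trigonometric polynomials. We estimate only function
values, but at complex arguments, and the derivative bounds follow. In the
same way, one estimate gives the drift bounds, the penalty envelope and the
covering numbers.

\item \textbf{One divergence for the critic error.}
We use the relative entropy of the true Gibbs law with respect to the fitted
one. A pointwise inequality bounds it by the squared value error, and the
Hellinger distance transfers it to the greedy gap.
\end{enumerate}

\subsection{Paper Organization}
Sections~\ref{sec:setup} and~\ref{sec:method} recall the setting and the
method, and Section~\ref{sec:theory} states the theorems.
Appendix~\ref{app:related} discusses earlier work and credits the ideas we
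use. The proofs occupy Appendices~\ref{app:gibbs}--\ref{app:return}, and
Appendix~\ref{app:aux} states the classical results they cite.

\section{Preliminaries}
\label{sec:setup}

We keep the notation of \citet{huang2026}. The state and action spaces are
$\cS=[0,1]^{d_s}$ and $\cA=[0,1]^{d_a}$, and $d=d_s+d_a$. Lebesgue measure on
$\cS$, $\cA$ and $\cS\times\cA$ is written $\lambda_\cS$, $\lambda_\cA$ and
$\lambda_d$, and $|\cdot|$ is the Euclidean norm. Throughout, $n\ge2$ and
$0<\tau\le1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on
the dimensions, the discount factor, the reward bound, the constants in the
assumptions and the fixed constants of the calibration. They do not depend on
$n$, $\tau$, the iteration counts, the step sizes or the sampling profile.

\subsection{The decision process}

A Markov decision process has transition kernel $P$, rewards bounded in
absolute value by $R_{\max}>0$, discount factor $\gamma\in[0,1)$ and initial
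law $\rho_0$. A policy $\pi$ is a Markov kernel from $\cS$ to $\cA$. Its value
functions $V^\pi$ and $Q^\pi$ are bounded by $B_Q:=R_{\max}/(1-\gamma)$, and
its return is $J(\pi)=\int V^\pi\dd\rho_0$. We write $\pi^\star$ for a
maximizer of $J$ and put $B_F:=2B_Q$. Let $P^\pi$ and $P^\pi_\cS$ be the
transition operators under $\pi$ on state--action pairs and on states. Then
$Q^\pi$ is the fixed point of
$\cT^\pi f(z):=\bE(R\mid Z=z)+\gamma P^\pi f(z)$.

\subsection{Gibbs policies and sampling profiles}

For $F\in C^1(\cA)$, let $\pi_F$ be the law on $\cA$ with density
$p_F\propto e^{F/\tau}$. For a state--action function $Q$, the policy
$\mathcal G_\tau(Q)$ uses the law $\pi_{Q(s,\cdot)}$ at state $s$. Relative
entropy and relative Fisher information are
\[
\KL(\nu\|\pi)=\int\log\frac{\dd\nu}{\dd\pi}\dd\nu,\qquad
I(\nu\|\pi)=\int\Bigl|\nabla\log\frac{\dd\nu}{\dd\pi}\Bigr|^2\dd\nu .
\]
The Wasserstein--1 distance is $W_1$. For policies,
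$\mathsf w_1(\pi,\pi')=\int W_1\{\pi(\cdot\mid s),\pi'(\cdot\mid s)\}
\lambda_\cS(\mathrm ds)$.

\begin{definition}[Sampling profile]
A potential $F$ has profile $(\alpha_\tau,\chi_\tau,D_\tau)$ if
$p_F\le D_\tau$ and every law $\nu$ on $\cA$ with a positive $C^1$ density
satisfies the log-Sobolev inequality (LSI) and the transport inequality
\[
I(\nu\|\pi_F)\ge2\alpha_\tau\KL(\nu\|\pi_F),\qquad
W_1^2(\nu,\pi_F)\le2\chi_\tau\KL(\nu\|\pi_F).
\]
\end{definition}

\subsection{Regularity classes and sigmoid networks}

Fix $\beta>2$ and put $m=\lceil\beta\rceil$.

\begin{definition}[H\"older class]
The class $\mathcal H^\beta(L)$ consists of the functions $u$ on $[0,1]^d$ with
\[
\max_{|\alpha|\le m-1}\|D^\alpha u\|_\infty+
\max_{|\alpha|=m-1}\sup_{z\ne z'}
\frac{|D^\alpha u(z)-D^\alpha u(z')|}{|z-z'|^{\beta-m+1}}\le L .
\]
\end{definition}

\begin{definition}[Network class]
Consider feed-forward networks $f_\theta$ on $[0,1]^d$ with activation
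$\sigma(x)=1/(1+e^{-x})$ and an affine output. The class $\cF$ contains those
with $\|f_\theta\|_\infty\le2B_Q$ that have at most $\mathcal D_n$ hidden
layers, at most $\mathcal W_n$ units per layer and at most $\mathcal M_n$
nonzero parameters, each of modulus at most $\mathcal B_n$.
\end{definition}

We take $\mathcal W_n\ge d$ and $\mathcal B_n\ge2$. With
$A_n:=\mathcal W_n\mathcal B_n$, set
\begin{gather*}
B_{1,n}:=\sqrt{d_a}\,A_n^{\mathcal D_n+1},\qquad
L_{b,n}:=d_a(\mathcal D_n+1)A_n^{2(\mathcal D_n+1)},\\
A_{m,n}:=d_a\{C_m(\mathcal W_n+d+1)(\mathcal B_n+1)\}^{2(m\mathcal D_n+1)},
\end{gather*}
where $C_m$ is a large constant. Any fixed $C_m\ge3^mm!$ will do.

\section{Methodology}
\label{sec:method}

The method of \citet{huang2026} starts from a policy $\widehat\pi_0$ and
performs the following two steps for $k=0,\dots,K-1$. We write $\bE_k$ for
expectation given everything that precedes update $k$.

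\subsection{Critic: penalized minimax estimation}

Draw $n$ tuples $(Z_i,R_i,Z_i')$. The pair $Z_i$ has a design law $\mu_k$, the
environment returns the reward $R_i$ and the next state $S_i'$, and
$Z_i'=(S_i',A_i')$ with $A_i'\sim\widehat\pi_k(\cdot\mid S_i')$. Independently,
draw i.i.d.\ points $U_1,\dots,U_{\ell_n}$ from $\lambda_d$. Define
\[
h_{f,g}(z,r,z'):=\{f(z)-r-\gamma f(z')\}^2-\{g(z)-r-\gamma f(z')\}^2,\qquad
r_f:=\sum_{j=1}^{d_a}|\partial_{a_j}^mf|^2 .
\]
The critic $\widehat Q_{k+1}$ is a measurably chosen minimizer over $f\in\cF$ of
\begin{equation}
\label{eq:criterion}
\sup_{g\in\cF}\widehat{\mathcal L}(f,g)+\lambda_n\widehat{\mathcal P}(f),\qquad
\widehat{\mathcal L}(f,g):=\frac1n\sum_{i=1}^nh_{f,g}(Z_i,R_i,Z_i'),\quad
\widehat{\mathcal P}(f):=\frac1{\ell_n}\sum_{i=1}^{\ell_n}r_f(U_i).
\end{equation}

\subsection{Actor: projected Langevin sampling}

Fix an integer $M\ge1$ and step sizes with $0<\eta\le1$, $0<\delta\le\eta/2$
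and $\eta/\delta\in\mathbb N$. Write $t_i=i\delta$ and
$\underline t=\eta\lfloor t/\eta\rfloor$. At state $s$, put
$F=\widehat Q_{k+1}(s,\cdot)$, draw $X_0\sim\lambda_\cA$ and an independent
Brownian motion $B$, and iterate
\begin{equation}
\label{eq:chain}
X_{t_{i+1}}=\proj_\cA\bigl[X_{t_i}+\delta\nabla F(X_{\underline{t_i}})
+\sqrt{2\tau}\,(B_{t_{i+1}}-B_{t_i})\bigr],
\end{equation}
where $\proj_\cA$ clips each coordinate to $[0,1]$. The new policy
$\widehat\pi_{k+1}(\cdot\mid s)$ is the law of $X_{M\eta}$ given the critic.

\section{Theory}
\label{sec:theory}

The results follow the order of the method: critic, actor, outer iteration.
Put
\[
\eps_n:=n^{-2\beta/(2\beta+d)}(\log n)^3,\qquad
b_\tau:=\tau\{1+d_a\log(1+d_aL/\tau)\}.
\]

\subsection{Value and action-gradient estimation}

\begin{assumption}
\label{ass:holder}
For some fixed $L_\cT\ge L>0$, all policies $\pi$ and all $f\in\cF$ satisfy
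$Q^\pi\in\mathcal H^\beta(L)$ and $\cT^\pi f\in\mathcal H^\beta(L_\cT)$.
\end{assumption}

\begin{assumption}
\label{ass:design}
Given the past, the tuples of update $k$ are i.i.d., with design law
$\mu_k=(1-\gamma)\sum_{j\ge0}\gamma^j\lambda_d(P^{\widehat\pi_k})^j$.
\end{assumption}

\begin{theorem}
\label{thm:critic}
Let Assumptions~\ref{ass:holder} and~\ref{ass:design} hold. Take
\[
\mathcal D_n\asymp\log n,\quad
\mathcal W_n\asymp n^{d/(2\beta+d)},\quad
\mathcal M_n\asymp n^{d/(2\beta+d)}\log n,\quad
\mathcal B_n\asymp n^{c_B},
\]
with sufficiently large multipliers and exponent $c_B=c_B(\beta,d)$. Take also
\[
\lambda_n\asymp\eps_n^{m/\beta},\qquad
\ell_n\asymp\bigl\lceil A_{m,n}\mathcal M_n(\log n)^2\eps_n^{m/\beta-1}\bigr\rceil .
\]
Then
\[
\bE_k\|\widehat Q_{k+1}-Q^{\widehat\pi_k}\|_{L^2(\mu_k)}^2\lesssim\eps_n,\qquad
\bE_k\|\nabla_a\widehat Q_{k+1}-\nabla_aQ^{\widehat\pi_k}\|_{L^2(\lambda_d)}^2
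\lesssim\eps_n^{(\beta-1)/\beta}.
\]
\end{theorem}

\begin{remark}
This gives Theorem~4.3 of \citet{huang2026}, which asserts that suitable
multipliers and a suitable $c_B$ exist. Our approximating network uses the
logarithmic depth that the calibration provides, whereas theirs can also be
built at bounded depth.
\end{remark}

\subsection{Sampling error with an estimated critic}

Define the sampler error and the critic error by
\begin{align*}
\Es&:=\Bigl(1+\frac1{\alpha_\tau\tau}\Bigr)L_{b,n}
\Bigl[B_{1,n}\eta+\sqrt{\tau\{\eta+\delta\log(e/\delta)\}}\Bigr]
+\Bigl(\frac{\chi_\tau}\tau\Bigr)^{1/2}e^{-\alpha_\tau\tau M\eta},\\
\Ec&:=\min\Bigl\{\frac{\min\{D_\tau,\tau^{-d_a}\}}{\alpha_\tau\tau^2}\,
\eps_n^{(\beta-1)/\beta},\ e^{3B_F/(2\tau)}\eps_n\Bigr\}.
\end{align*}

\begin{theorem}
\label{thm:actor}
In the setting of Theorem~\ref{thm:critic}, let $\widehat Q_{k+1}(s,\cdot)$ and
$Q^{\widehat\pi_k}(s,\cdot)$ have profile $(\alpha_\tau,\chi_\tau,D_\tau)$ for
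all $s$ and $k$. Then
\[
\bE_k\,\mathsf w_1\bigl(\widehat\pi_{k+1},\mathcal G_\tau(Q^{\widehat\pi_k})\bigr)
\lesssim\Es+(\chi_\tau\Ec)^{1/2}.
\]
If the fitted potentials are $\rho$-strongly concave, the factor
$1+(\alpha_\tau\tau)^{-1}$ in $\Es$ may be replaced by $1+\rho^{-1}$, both here
and in Theorem~\ref{thm:main}.
\end{theorem}

\begin{remark}
\label{rem:constant}
This implies Theorem~4.6 of \citet{huang2026}. In place of
$1+(\alpha_\tau\tau)^{-1}$, that theorem has
\[
\mathcal C_{\tau,n}:=1+\sqrt{\frac{1+L_{b,n}}\tau}
\Bigl[1+\frac{1+\log\{1+d_a(1+L_{b,n})/\tau\}}{\alpha_\tau\tau}\Bigr],
\]
which is larger by a factor of at least $\sqrt{L_{b,n}/\tau}\ge1$. Its
value-risk branch also has an extra factor $\tau^{-1/2}$.
\end{remark}

\subsection{End-to-end error propagation}

\begin{assumption}
\label{ass:mdp}
The mean reward is continuous in $(s,a)$. With respect to $\lambda_\cS$, the
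kernel $P$ has a jointly continuous density bounded by $\overline p$, and
$\rho_0$ has a density bounded by $\overline\rho$.
\end{assumption}

\begin{theorem}[End-to-end bound]
\label{thm:main}
Under the conditions of Theorem~\ref{thm:actor} and Assumption~\ref{ass:mdp},
\begin{equation}
\label{eq:main}
\bE\{J(\pi^\star)-J(\widehat\pi_K)\}\lesssim\frac{\gamma^K}{1-\gamma}
+\frac{b_\tau+\Es+\min\{\Ec,(\chi_\tau\Ec)^{1/2}\}}{(1-\gamma)^2}.
\end{equation}
\end{theorem}

\begin{remark}
Bound $\Ec$ by its first branch under the square root, and by its second
branch outside it. With Remark~\ref{rem:constant}, the right-hand side of
\eqref{eq:main} is then at most
\begin{multline*}
\frac{\gamma^K}{1-\gamma}+\frac1{(1-\gamma)^2}\Biggl[b_\tau
+\mathcal C_{\tau,n}L_{b,n}\Bigl[B_{1,n}\eta+\sqrt{\tau\{\eta+\delta\log(e/\delta)\}}\Bigr]
+\Bigl(\frac{\chi_\tau}\tau\Bigr)^{1/2}e^{-\alpha_\tau\tau M\eta}\\
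+\min\Biggl\{\Bigl(\frac{\chi_\tau\min\{D_\tau,\tau^{-d_a}\}}{\alpha_\tau\tau^2}\Bigr)^{1/2}
n^{-\frac{\beta-1}{2\beta+d}}(\log n)^{\frac{3(\beta-1)}{2\beta}},\
e^{\frac{3B_F}{2\tau}}n^{-\frac{2\beta}{2\beta+d}}(\log n)^3\Biggr\}\Biggr].
\end{multline*}
This is exactly the bound in Theorem~4.9 of \citet{huang2026}. Their
logarithmic-cooling corollary is a substitution into it and is unaffected.
Their strongly concave return rate (Corollary~4.12) needs further greedy-gap
estimates, which we do not revisit.
\end{remark}

\section{Conclusion}

The return bound follows from six short lemmas and classical facts, with no
analysis of the exact reflected diffusion. The sampling argument uses the
product structure of the cube twice, in the one-step inequality and in the
passage to a torus. It does not extend as written to other convex action sets.

\section*{Appendix}
After the discussion of related work, Appendix~\ref{app:gibbs} compares two
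Gibbs laws. Appendices~\ref{app:critic}, \ref{app:actor} and~\ref{app:return}
prove Theorems~\ref{thm:critic}, \ref{thm:actor} and~\ref{thm:main} in turn.

\appendix

\section{Related work}
\label{app:related}

\paragraph{The actor--critic bound.}
The method and the theorems are due to \citet{huang2026}, whose proof is the
only earlier one we know. We keep their division into critic, actor and outer
iteration. We also keep, and prove again, several of their short steps: the
penalized basic inequality, Bellman coercivity under the reset design, the
small cube around a maximizer, and the LSI bound by the gradient error. The
minimax loss goes back to \citet{antos2008}, and the policy-improvement
inequality to \citet{munos2003}. The pointwise bound in Lemma~\ref{lem:gibbs}
is the one behind the inequality of \citet{bennett1962}.
Table~\ref{tab:comparison} lists the steps that we replace.

\paragraph{Sigmoid networks.}
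\citet{mhaskar1995} approximate by networks through trigonometric
polynomials. Obtaining powers from divided differences of the activation is
standard \citep{mhaskar1996}, and our square gate is the one in
\citet{huang2026}. Chebyshev recursions are implemented in networks by
\citet{tang2019} and, for $\tanh$, by \citet{opschoor2024}.
\citet{perekrestenko2018} use depth to double the frequency of a cosine in
ReLU networks. \citet{longo2021} exploit the holomorphic extension of networks
with analytic activations. Lemma~\ref{lem:offset} is a standard offset
inequality; compare \citet{liang2015}.

\paragraph{Constrained sampling.}
\citet{bubeck2018}, \citet{lamperski2021}, \citet{lehec2021} and
\citet{zheng2022} compare projected chains with the exact reflected diffusion.
The last of these already obtains a time-uniform error of order
$\sqrt{\delta\log(1/\delta)}$ on polyhedra, with constants that are exponential
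in the Lipschitz constant of the drift. Comparing the discrete and continuous
reflections of one driving path is a device of \citet{bubeck2018}. Adding a
restoring drift comes from asymptotic coupling \citep{hairer2002}, and related
auxiliary processes are used for discretization error by
\citet{altschuler2024} and \citet{hamaguchi2024}. The computation in
Lemma~\ref{lem:entropy} is that of \citet{vempala2019}, which
\citet{huang2026} carry out for a frozen step. We combine it with the method
of images and apply it to the steered process, which removes the need for the
exact diffusion.

\begin{table}[ht]
\centering\small
\caption{Steps that are replaced.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.18\textwidth}
>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.31\textwidth}@{}}
\toprule
Step & \citet{huang2026} & This paper\\
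\midrule
Value error to greedy gap & Path of Gibbs laws, two cases, entropy duality
& Pointwise bound and Hellinger distance (Lemma~\ref{lem:gibbs})\\
Approximation & Logistic partition of unity, local Taylor polynomials, product
and identity gates, propagation of $C^m$ errors
& One iterated gate (Lemma~\ref{lem:approx})\\
Drift, envelope and covering & Separate inductions over the layers
& One complex perturbation (Lemma~\ref{lem:cauchy})\\
Mixing & Eigenfunction expansion, frozen-step entropy, Girsanov's theorem,
limit of small steps
& One entropy computation on a torus (Lemma~\ref{lem:entropy})\\
Discretization & Log-Harnack coupling, summable Lipschitz bounds, block
decomposition & One scalar inequality (Lemma~\ref{lem:track})\\
\bottomrule
\end{tabularx}
\end{table}

\section{Proofs for the Gibbs Comparison}
\label{app:gibbs}

\begin{lemma}
\label{lem:gibbs}
Let $Q,F\in C^1(\cA)$ have profile $(\alpha_\tau,\chi_\tau,D_\tau)$, with
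$|Q|\le B_Q$, $|F|\le2B_Q$ and $|\partial_jQ|\le L$ for all $j$. Put
$U=\max Q-Q$, $H=F-Q$ and $\kappa=\KL(\pi_Q\|\pi_F)$. Then
\begin{gather}
\kappa\lesssim\min\Bigl\{\frac{\min\{D_\tau,\tau^{-d_a}\}}{\alpha_\tau\tau^2}
\|\nabla H\|_{L^2(\lambda_\cA)}^2,\ e^{3B_Q/\tau}\|H\|_{L^2(\lambda_\cA)}^2\Bigr\},
\label{eq:kappa}\\
\int U\dd\pi_F\lesssim b_\tau+\min\{\kappa,(\chi_\tau\kappa)^{1/2}\}.
\label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
Shrink $\cA$ toward a maximizer of $Q$ by the factor $h=\tau/(\tau+d_aL)$. On
the resulting cube $U\le\tau$, so
$Z:=\int e^{-U/\tau}\dd\lambda_\cA\ge e^{-1}h^{d_a}=e^{-b_\tau/\tau}$. Since
$p_Q=e^{-U/\tau}/Z$ and $\int p_Q\log p_Q\ge0$,
\[
p_Q\le1/Z\lesssim\tau^{-d_a},\qquad
\int U\dd\pi_Q\le-\tau\log Z\le b_\tau .
\]
The LSI for $\pi_F$ reads
$\kappa\le(2\alpha_\tau\tau^2)^{-1}\int|\nabla H|^2\dd\pi_Q$, which gives the
first bound in \eqref{eq:kappa}.

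For the second, $\log x\le x-1$ gives
\[
\kappa=\log\int e^{H/\tau}\dd\pi_Q-\int\frac H\tau\dd\pi_Q
\le\int\Bigl(e^{H/\tau}-1-\frac H\tau\Bigr)p_Q\dd\lambda_\cA .
\]
The function $(e^x-1-x)/x^2=\int_0^1(1-t)e^{tx}\dd t$ is increasing on $\bR$.
Put $c=2B_Q-Q$, so that $c\ge H$ and $c\ge B_Q$. The bracket is then at most
$(H/c)^2e^{c/\tau}$. Since $p_Q\le e^{(Q+B_Q)/\tau}$, the integrand is at most
$B_Q^{-2}e^{3B_Q/\tau}H^2$.

Applying $\log x\le x-1$ to $x=\sqrt{p_F/p_Q}$ gives
$\int(\sqrt{p_F}-\sqrt{p_Q})^2\le\kappa$. Now
$p_F\le2p_Q+2(\sqrt{p_F}-\sqrt{p_Q})^2$ and $0\le U\le2B_Q$, so
$\int U\dd\pi_F\le2b_\tau+4B_Q\kappa$. As $U$ is $\sqrt{d_a}L$-Lipschitz, the
transport inequality also gives
$\int U\dd\pi_F\le b_\tau+\sqrt{d_a}L(2\chi_\tau\kappa)^{1/2}$. This proves
\eqref{eq:gap}.
\end{proof}

\section{Proofs for Value and Action-Gradient Estimation}
\label{app:critic}

\subsection{Approximation and complexity of sigmoid networks}

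Both lemmas use that $\sigma$ is holomorphic on $|\operatorname{Im}w|<\pi$.
Recall Cauchy's estimate: if a function is holomorphic and bounded by $C$ on a
polydisc of radius $r$, its partial derivatives of order $i$ at the center are
at most $i!\,Cr^{-i}$.

\begin{lemma}
\label{lem:approx}
Let $u\in\mathcal H^\beta(L_\cT)$ with $\|u\|_\infty\le2B_Q$, and let $N\ge1$ be
an integer. There is a sigmoid network $q$ with $\|q\|_\infty\le2B_Q$ such
that, for each coordinate $j$,
\begin{equation}
\label{eq:approx}
\|q-u\|_\infty\lesssim N^{-\beta},\qquad
\|\partial_j(q-u)\|_\infty\lesssim N^{1-\beta},\qquad
\|\partial_j^mq\|_\infty\lesssim N^{m-\beta}.
\end{equation}
It has depth $O(\log2N)$, width $O(N^d)$ and $O(N^d\log2N)$ nonzero
parameters, each of size $O(N^{c(\beta,d)})$.
\end{lemma}

\begin{proof}
\emph{Step 1: a trigonometric polynomial.}
By Lemma~\ref{lem:whitney} and a smooth cutoff, extend $u$ to a
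$2\pi$-periodic function on $\bR^d$ with H\"older norm $O(1)$. Fix a real
Schwartz function $\psi$ whose Fourier transform equals $1$ near $0$ and
vanishes outside $[-1,1]^d$. Then
\[
v(z):=\int u(z-y/N)\psi(y)\dd y
=\sum_{\xi\in\mathbb Z^d,\ \|\xi\|_\infty\le N}c_\xi\cos(\xi\cdot z+\varphi_\xi),
\qquad|c_\xi|\lesssim1,\quad|\varphi_\xi|\le\pi .
\]
The function $\psi$ has integral $1$ and all its other moments vanish. Taylor
expansion of $u$ and $\partial_ju$ at $z$ therefore gives the first two bounds
in \eqref{eq:approx} for $v$. The third holds for $v$ because
\[
\partial_j^mv(z)=N\int\{\partial_j^{m-1}u(z-y/N)-\partial_j^{m-1}u(z)\}\,
\partial_j\psi(y)\dd y .
\]

\emph{Step 2: one cosine.}
Let $l\ge2$ be an integer and $h=3^{-l}$. Since $\sigma''(1)\ne0$, Taylor's
formula gives, for complex $|x|\le4$,
\[
S(x):=\frac{\sigma(1+hx)+\sigma(1-hx)-2\sigma(1)}{h^2\sigma''(1)}-2
=x^2-2+O(9^{-l}).
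\]
Let $\Omega\subset\mathbb C^d$ be the set of points within $1/(dN)$ of
$[0,1]^d$ in each coordinate. For $z\in\Omega$, the phase
$\omega=\xi\cdot z+\varphi_\xi$ satisfies $|\operatorname{Im}\omega|\le1$ and
$|\omega|\le dN+1+\pi$. Compare, up to index $l$, the sequences
\[
x_0=2^{1-l}\omega,\quad x_{i+1}=S(x_i),\qquad\text{and}\qquad
y_i=2\cos\{2^i(\pi/2-2^{-l}\omega)\}.
\]
We have $y_0=2\sin(2^{-l}\omega)$, $y_{i+1}=y_i^2-2$, $y_l=2\cos\omega$ and
$|y_i|\le2\cosh1<3.1$. The errors $e_i=|x_i-y_i|$ thus satisfy
\[
e_0=O(N^38^{-l}),\qquad e_{i+1}\le7e_i+O(9^{-l})\quad\text{whenever }e_i\le1/2 .
\]
Hence $e_i\le C_dN^37^i8^{-l}$ as long as the earlier errors are at most $1/2$.
Choose the least $l\ge2$ with $C_dN^3(7/8)^l\le N^{-d-\beta}/2$. Then
$l\le C(\beta,d)\log2N$, and by induction $e_i\le N^{-d-\beta}/2$ for all
$i\le l$.

\emph{Step 3: the network.}
Put $\widetilde q=\frac12\sum_\xi c_\xi x_l$, where $x_l$ depends on $\xi$ and
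$z$. This function is holomorphic on $\Omega$, where
$|\widetilde q-v|\lesssim N^{-\beta}$. By Cauchy's estimate,
$|\partial_j^i(\widetilde q-v)|\lesssim N^{i-\beta}$ on the cube for $i\le m$.
So $\widetilde q$ satisfies \eqref{eq:approx}.

It is also a sigmoid network. For each $\xi$, hidden layer $i+1$ holds the two
units $\sigma(1\pm hx_i)$, and $x_{i+1}$ is an affine function of these two
units. The depth is $l$, the width is $2(2N+1)^d$, and there are $O(N^dl)$
nonzero parameters, each of size $O(N^d9^l)$. Finally, multiply
$\widetilde q$ by $2B_Q/(2B_Q+\|\widetilde q-u\|_\infty)=1-O(N^{-\beta})$. This
enforces the output bound and preserves \eqref{eq:approx}.
\end{proof}

\begin{lemma}
\label{lem:cauchy}
Every $f\in\cF$ satisfies $|\nabla_af|\lesssim B_{1,n}$,
$\|\nabla_a^2f\|_{\rm op}\lesssim L_{b,n}$ and $r_f\le A_{m,n}$. Under the
calibration of Theorem~\ref{thm:critic}, for $0<u\le1$, the set
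$\{(f,r_f):f\in\cF\}$ contains a $u$-net in the supremum norm of
log-cardinality $O(\mathcal M_n\{(\log n)^2+\log(1/u)\})$.
\end{lemma}

\begin{proof}
Drop the subscript $n$ from $A_n$ and the architecture bounds. On the strip
$|\operatorname{Im}w|\le1$ we have $\operatorname{Re}e^{-w}\ge0$, so
$|\sigma(w)|\le1$. There we also have
$|\sigma'(w)|=|2\cosh(w/2)|^{-2}\le(2\cos\frac12)^{-2}<\frac13$.

Fix the layer sizes, a real parameter with $\|\theta\|_\infty\le\mathcal B$ and
a point $z\in[0,1]^d$. Perturb each coordinate of $(\theta,z)$ by a complex
number of modulus at most $r=A^{-\mathcal D}/3$. We claim that the outputs of
layer $j$ move by at most $A^jr$ and have modulus at most $2$. This is clear
for the inputs, $j=0$. If it holds for layer $j$, each affine form that the
network applies to that layer moves by at most
\[
\mathcal W\mathcal B\,A^jr+(2\mathcal W+1)r\le3A^{j+1}r .
\]
For $j<\mathcal D$ this is at most $1$. The form then stays in the strip, and
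the claim follows for layer $j+1$. Thus $f_\theta(z)$ is holomorphic on the
polydisc and moves by at most $3A^{\mathcal D+1}r=A$. By Cauchy's estimate,
\begin{equation}
\label{eq:cauchy}
\text{each partial derivative of $f_\theta(z)$ in $(\theta,z)$ of order $i\ge1$
is at most }3^i\,i!\,A^{i\mathcal D+1}.
\end{equation}
The cases $i=1,2,m$ give the first assertion.

There are $e^{O(\mathcal M\log n)}$ choices of the layer sizes and of the
support of $\theta$. For each, \eqref{eq:cauchy} with $i\le m+1$ shows that
$\theta\mapsto(f_\theta,r_{f_\theta})$ is $e^{O((\log n)^2)}$-Lipschitz on a cube
of side $2\mathcal B$ and dimension at most $\mathcal M$. Divide this cube into
boxes of side at most $ue^{-C(\log n)^2}$, and choose one member of $\cF$ from
each box that contains one.
\end{proof}

\subsection{The risk bounds}

\begin{lemma}
\label{lem:offset}
Let $\mathsf P_l$ be the empirical law of $l$ independent draws from
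$\mathsf P$. Let $\mathcal H$ be a separable class of functions bounded by $b$
that contains a $(b/l)$-net of size $\mathcal N$ in the supremum norm. For
$0<c\le1$,
\[
\bE\sup_{h\in\mathcal H}\Bigl\{|(\mathsf P_l-\mathsf P)h|-\frac cb\,\mathsf Ph^2\Bigr\}
\le\frac bl\Bigl(4+\frac{\log2\mathcal N}c\Bigr).
\]
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
$\mathsf Pe^{\pm ch/b}\le\exp(\pm c\,\mathsf Ph/b+c^2\mathsf Ph^2/b^2)$. Each
variable $\Xi=\pm(\mathsf P_l-\mathsf P)h-c\,\mathsf Ph^2/b$ therefore satisfies
$\bE e^{lc\,\Xi/b}\le1$. By Jensen's inequality, the maximum of the
$2\mathcal N$ variables indexed by the net has mean at most
$b\log(2\mathcal N)/(lc)$. Passing from the net to $\mathcal H$ costs at most
$4b/l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
Condition on the past. Write $\pi=\widehat\pi_k$, $Q=Q^\pi$, $\cT=\cT^\pi$,
$\widehat f=\widehat Q_{k+1}$ and $\|\cdot\|=\|\cdot\|_{L^2(\mu_k)}$. Put
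$\mathcal E(f)=\|f-\cT f\|^2$ and $\mathcal P(f)=\int r_f\dd\lambda_d$. Let
$N=\lceil\eps_n^{-1/(2\beta)}\rceil$. Since $\eps_n$ is bounded, we have
$\eps_n\asymp N^{-2\beta}$, $\lambda_n\asymp N^{-2m}$ and
$N\lesssim n^{1/(2\beta+d)}$. In particular, the networks of
Lemma~\ref{lem:approx} lie in $\cF$.

\emph{Fluctuations.}
The calibration gives $\log\ell_n\lesssim(\log n)^2$. By Lemma~\ref{lem:cauchy},
the classes $\{h_{f,g}\}$ and $\{r_f\}$ therefore have the nets required in
Lemma~\ref{lem:offset}, for $l=n$ and $l=\ell_n$ respectively, with
$\log2\mathcal N\lesssim\mathcal M_n(\log n)^2\asymp n\eps_n$.

Let $\mathsf P$ be the law of one tuple. As
$\bE\{R+\gamma f(Z')\mid Z\}=\cT f(Z)$, we have
$\mathsf Ph_{f,g}=\mathcal E(f)-\|g-\cT f\|^2$. Factoring the difference of
squares gives $|h_{f,g}|\le8B_Q|f-g|\le b:=32B_Q^2$. Hence
$\mathsf Ph_{f,g}^2/b\le4\mathcal E(f)+4\|g-\cT f\|^2$. Lemma~\ref{lem:offset}
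with $c=1/8$ yields, for all $f,g\in\cF$,
\[
\tfrac12\mathcal E(f)-\tfrac32\|g-\cT f\|^2-\Delta_1
\le\widehat{\mathcal L}(f,g)\le\tfrac32\mathcal E(f)+\Delta_1,
\qquad\bE_k\Delta_1\lesssim\eps_n .
\]
Since $r_f^2\le A_{m,n}r_f$, the same lemma with $b=A_{m,n}$ and $c=1/2$ yields
\[
\widehat{\mathcal P}(f)\ge\tfrac12\mathcal P(f)-\Delta_2,\qquad
\bE_k\Delta_2\lesssim A_{m,n}\mathcal M_n(\log n)^2/\ell_n\lesssim\eps_n/\lambda_n .
\]

\emph{Basic inequality.}
Both $Q$ and $\cT\widehat f$ lie in $\mathcal H^\beta(L_\cT)$ and are bounded by
$2B_Q$. Let $q$ and $g$ be their approximants from Lemma~\ref{lem:approx}.
Comparing $\widehat f$ with $q$ in \eqref{eq:criterion} gives
\[
\tfrac12\mathcal E(\widehat f)+\tfrac12\lambda_n\mathcal P(\widehat f)
\le\tfrac32\mathcal E(q)+\tfrac32\|g-\cT\widehat f\|^2
+\lambda_n\widehat{\mathcal P}(q)+2\Delta_1+\lambda_n\Delta_2 .
\]
Here $\mathcal E(q)\le4\|q-Q\|_\infty^2$, so the first three terms on the right
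are $O(N^{-2\beta})$ by \eqref{eq:approx}. Therefore
\begin{equation}
\label{eq:oracle}
\bE_k\mathcal E(\widehat f)\lesssim N^{-2\beta},\qquad
\bE_k\mathcal P(\widehat f)\lesssim N^{2m-2\beta}.
\end{equation}

\emph{Value risk.}
The design satisfies $\mu_k=(1-\gamma)\lambda_d+\gamma\mu_kP^\pi$. By Jensen's
inequality, $\|\gamma P^\pi w\|\le\sqrt\gamma\,\|w\|$ for bounded $w$. Since
$f-\cT f=(I-\gamma P^\pi)(f-Q)$, it follows that
$(1-\sqrt\gamma)^2\|\widehat f-Q\|^2\le\mathcal E(\widehat f)$. This proves the
value bound. It holds in $L^2(\lambda_d)$ too, because
$\mu_k\ge(1-\gamma)\lambda_d$.

\emph{Gradient risk.}
Every $w\in C^m[0,1]$ satisfies the interpolation inequality
\[
\int_0^1|w'|^2\lesssim N^2\int_0^1w^2+N^{2-2m}\int_0^1|w^{(m)}|^2 .
\]
For $N=1$, subtract the Taylor polynomial of degree $m-1$ and use the
equivalence of norms on such polynomials. For general $N$, rescale to each of
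$N$ equal subintervals and sum. Apply this to $\widehat f-q$ in each action
coordinate and integrate over the other coordinates. The value bound,
\eqref{eq:approx} and \eqref{eq:oracle} give
$\bE_k\|\nabla_a(\widehat f-q)\|_{L^2(\lambda_d)}^2\lesssim N^{2-2\beta}$. By
\eqref{eq:approx} we may replace $q$ by $Q$, and
$N^{2-2\beta}\asymp\eps_n^{(\beta-1)/\beta}$.
\end{proof}

\section{Proofs for the Sampling Error}
\label{app:actor}

Fix $F\in C^1(\cA)$ with $|F|\le B_F$, $|\nabla F|\le B_1$ and
$\operatorname{Lip}(\nabla F)\le L_b$. Let $X$ be the chain \eqref{eq:chain}.
Given a bounded, progressively measurable process $g$, the \emph{reflected
process with drift $g$} is
\[
Y_t=X_0+\int_0^tg_u\dd u+\sqrt{2\tau}\,B_t+\Lambda_t^0-\Lambda_t^1\in\cA .
\]
It is obtained by applying Lemma~\ref{lem:skorokhod} to each coordinate of the
\emph{driver}, the sum of the first three terms. A coordinate of $Y$ is pushed
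up only at $0$ and down only at $1$. In particular,
\begin{equation}
\label{eq:push}
\text{while a coordinate of $Y$ is positive, its increments are at most those
of its driver.}
\end{equation}

\subsection{A reflected process that follows the chain}

\begin{lemma}
\label{lem:track}
Let $Y$ be the reflected process whose drift is defined recursively by
\[
g_t=\nabla F(X_{\underline t})+\tfrac12(X_{t_i}-Y_{t_i}),\qquad t_i\le t<t_{i+1}.
\]
Put $\zeta_0=B_1\eta+\sqrt{\tau\{\eta+\delta\log(e/\delta)\}}$. For all $i$ and $t$,
\[
\|X_{t_i}-Y_{t_i}\|_{L^2}\lesssim\zeta_0,\qquad
\|g_t-\nabla F(Y_t)\|_{L^2}\lesssim(1+L_b)\zeta_0 .
\]
\end{lemma}

\begin{proof}
Consider one coordinate. Let $x,y$ be the values of $X,Y$ at $t_i$, and $x',y'$
their values at $t_{i+1}$. Let $w$ be the increment, and $O_i$ the oscillation,
of $t\mapsto t\nabla F(X_{\underline{t_i}})+\sqrt{2\tau}B_t$ over
$[t_i,t_{i+1}]$ in this coordinate. Thus $x'=\proj(x+w)$. We claim that
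\begin{equation}
\label{eq:onestep}
|x'-y'|\le\max\{(1-\delta/2)|x-y|,\ 2O_i\}.
\end{equation}
By the symmetry $a\mapsto1-a$, assume $y'\ge x'$. If $Y$ does not visit $0$
during the step, \eqref{eq:push} gives $y'\le y+w+\delta(x-y)/2$. The map
$\proj$ is monotone, is $1$-Lipschitz and fixes $y'$, so
\[
y'-x'\le\proj\{y+w+\delta(x-y)/2\}-\proj(x+w)\le(1-\delta/2)|x-y| .
\]
If $Y$ does visit $0$, apply \eqref{eq:push} from the last visit. Since
$\delta\le1/2$,
\[
y'-x'\le y'\le O_i+|x-y|/4\le\max\{2O_i,\ |x-y|/2\}.
\]
This proves \eqref{eq:onestep}.

Let $p=2\log(e/\delta)\ge2$. By \eqref{eq:onestep},
$\bE|x'-y'|^p\le(1-\delta/2)\bE|x-y|^p+\bE(2O_i)^p$. The initial difference is
zero, so at every step
\[
\|x-y\|_{L^p}\le2(2/\delta)^{1/p}\sup_i\|O_i\|_{L^p}
\lesssim B_1\delta+\sqrt{\tau\delta p}\lesssim\zeta_0 .
\]
Here we used $(2/\delta)^{1/p}\le\sqrt e$, Doob's inequality and Gaussian
moments. This is the first bound.

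Next, a coordinate of $Y$ moves over $[\underline t,t]$ by at most the
oscillation of its driver. Indeed, if it ends above its starting value, apply
\eqref{eq:push} from the last time it takes that value; the other case is
symmetric. Hence
\[
\|Y_t-Y_{\underline t}\|_{L^2}\lesssim\eta\sup_u\|g_u\|_{L^2}+\sqrt{\tau\eta}
\lesssim\zeta_0 .
\]
The second bound now follows from
\[
|g_t-\nabla F(Y_t)|\le L_b|X_{\underline t}-Y_{\underline t}|
+L_b|Y_{\underline t}-Y_t|+\tfrac12|X_{t_i}-Y_{t_i}|.\qedhere
\]
\end{proof}

\subsection{Entropy decay and the actor bound}

\begin{lemma}
\label{lem:entropy}
Let $\pi_F$ satisfy the LSI and the transport inequality with constants
$\alpha$ and $\chi$. Let $Y$ be a reflected process whose drift satisfies
$\|g_t-\nabla F(Y_t)\|_{L^2}\le\zeta$ for all $t$. For every $T>0$,
\[
W_1(\law Y_T,\pi_F)\lesssim(\chi/\tau)^{1/2}e^{-\alpha\tau T}+\frac\zeta{\alpha\tau}.
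\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lsi}(a), we may assume $\chi\le1/\alpha$. We unfold the cube
to remove its boundary, and add a little noise to obtain a smooth density.

\emph{Unfolding.}
Let $\mathbb T=(\bR/2\mathbb Z)^{d_a}$. Define the $1$-Lipschitz fold
$\Phi:\mathbb T\to\cA$ by $\Phi(x)=(|x_1|,\dots,|x_{d_a}|)$ on $[-1,1]^{d_a}$.
Put $\widetilde F=F\circ\Phi$, and let $p_*\propto e^{\widetilde F/\tau}$ be the
corresponding Lipschitz density on $\mathbb T$. Take a diagonal matrix $\Sigma$
of independent fair signs and a standard Gaussian vector $G$, independent of
each other and of $(Y,g)$. For $r>0$, put
$\widetilde Y_t=\Sigma Y_t+rG\in\mathbb T$. Its density is
\[
p_t(x)=\bE\,\phi_r(x-\Sigma Y_t),
\]
where $\phi_r$, the density of $rG$ on $\mathbb T$, is smooth and bounded away
from zero.

Averaged over $\Sigma$, the function $y\mapsto\phi_r(x-\Sigma y)$ is even and
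$2$-periodic in each $y_j$. Its $y_j$-derivative therefore vanishes at
$y_j\in\{0,1\}$, and the reflection terms drop out of It\^o's formula. This
gives, in time-integrated form,
\[
\partial_tp_t=\tau\Delta p_t-\operatorname{div}j_t,\qquad
j_t(x):=\bE\{\Sigma g_t\,\phi_r(x-\Sigma Y_t)\}.
\]
All terms are bounded and smooth in $x$.

\emph{Entropy.}
Let $H(t)$ and $I(t)$ be the relative entropy and Fisher information of $p_t$
with respect to $p_*$. Both densities are even in each coordinate. So $H$ and
$I$ equal the same quantities for $\law\Phi(\widetilde Y_t)$ with respect to
$\pi_F$, and $I\ge2\alpha H$. As $p_0$ is uniform, $H(0)\le2B_F/\tau$. The
function $H$ is Lipschitz, and integration by parts on $\mathbb T$ gives, for
almost every $t$,
\[
H'=-\tau I+\bE\Bigl\langle\Sigma g_t-\nabla\widetilde F(\widetilde Y_t),\
\nabla\log\frac{p_t}{p_*}(\widetilde Y_t)\Bigr\rangle
\le-\tau I+\zeta_r(t)\sqrt I,
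\]
where $\zeta_r(t):=\|\Sigma g_t-\nabla\widetilde F(\widetilde Y_t)\|_{L^2}$. To
keep the full decay rate, use Young's inequality with the weight
$c(t)=e^{-\alpha\tau(T-t)}\le1$:
\[
H'\le-2\alpha\tau(1-c)H+\frac{\zeta_r^2}{4\tau c}.
\]
Since $\int_0^T\alpha\tau c\le1$, the factor
$\exp\{-2\alpha\tau\int_t^T(1-c)\}$ is at most $e^2c(t)^2$. Hence
\begin{equation}
\label{eq:entropy}
H(T)\le e^2\Bigl\{\frac{2B_F}\tau e^{-2\alpha\tau T}
+\frac1{4\tau}\int_0^Tc(t)\zeta_r(t)^2\dd t\Bigr\}.
\end{equation}

\emph{Removing the noise.}
By Lemma~\ref{lem:occupation}, $Y$ spends zero time on $\partial\cA$. When $Y_t$
is interior, $\widetilde F$ is $C^1$ near $\Sigma Y_t$, and its gradient at that
point is $\Sigma\nabla F(Y_t)$. By bounded convergence, the integral in
\eqref{eq:entropy} tends as $r\downarrow0$ to
$\int_0^Tc(t)\,\bE|g_t-\nabla F(Y_t)|^2\dd t\le\zeta^2/(\alpha\tau)$. Finally,
$|\Phi(\widetilde Y_T)-Y_T|\le r|G|$, so
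\[
W_1(\law Y_T,\pi_F)\le r\sqrt{d_a}+\{2\chi H(T)\}^{1/2}.
\]
Let $r\downarrow0$ and use $\chi\le1/\alpha$ in the term containing $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:actor}]
Fix the fitted critic and a state $s$. Put $F=\widehat Q_{k+1}(s,\cdot)$ and
$Q=Q^{\widehat\pi_k}(s,\cdot)$. Lemma~\ref{lem:cauchy} gives
$B_1\lesssim B_{1,n}$ and $1+L_b\lesssim L_{b,n}$. With $T=M\eta$,
Lemmas~\ref{lem:track} and~\ref{lem:entropy} give
\begin{equation}
\label{eq:sampler}
W_1\{\widehat\pi_{k+1}(\cdot\mid s),\pi_F\}
\le\|X_T-Y_T\|_{L^2}+W_1(\law Y_T,\pi_F)\lesssim\Es .
\end{equation}
If $F$ is $\rho$-strongly concave, Lemma~\ref{lem:lsi}(b) allows
$\alpha=\max\{\alpha_\tau,\rho/\tau\}$ in Lemma~\ref{lem:entropy}. This gives
\eqref{eq:sampler} with the factor $1+\rho^{-1}$.

Let $\kappa(s)=\KL(\pi_Q\|\pi_F)$. Integrate \eqref{eq:kappa} over $s$ and apply
Theorem~\ref{thm:critic}, recalling that $\mu_k\ge(1-\gamma)\lambda_d$ and
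$3B_Q=3B_F/2$:
\begin{equation}
\label{eq:meankappa}
\bE_k\int\kappa\dd\lambda_\cS\lesssim\Ec .
\end{equation}
Since $W_1(\pi_Q,\pi_F)\le\{2\chi_\tau\kappa(s)\}^{1/2}$, the triangle
inequality and Jensen's inequality finish the proof.
\end{proof}

\section{Proofs for End-to-End Error Propagation}
\label{app:return}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The greedy gap at update $k$ is
\[
e_k(s):=\max_aQ^{\widehat\pi_k}(s,a)
-\int Q^{\widehat\pi_k}(s,a)\,\widehat\pi_{k+1}(\mathrm da\mid s)\ge0 .
\]
As $Q^{\widehat\pi_k}$ is $\sqrt{d_a}L$-Lipschitz in $a$, \eqref{eq:gap} and
\eqref{eq:sampler} give
$e_k\lesssim b_\tau+\Es+\min\{\kappa,(\chi_\tau\kappa)^{1/2}\}$. The minimum is
concave and increasing in $\kappa$, so \eqref{eq:meankappa} yields
\begin{equation}
\label{eq:meangap}
\bE\int e_k\dd\lambda_\cS\lesssim b_\tau+\Es+\min\{\Ec,(\chi_\tau\Ec)^{1/2}\}.
\end{equation}

Let $c_0=\max\{\overline p,\overline\rho\}$. For a bounded state function $v$,
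let $\Psi(v)$ be the supremum of $\int v\dd\nu$ over probability measures
$\nu\le c_0\lambda_\cS$. The functional $\Psi$ is monotone and sublinear. This
set of measures contains $\rho_0$ and is preserved by every transition, so
$\Psi(P_\cS^\pi v)\le\Psi(v)$ for every policy $\pi$.

Write $V_k=V^{\widehat\pi_k}$. For any policy $\pi$, the Bellman equations give
\[
V^\pi(s)=\int Q^{\widehat\pi_k}(s,a)\,\pi(\mathrm da\mid s)
+\gamma P_\cS^\pi(V^\pi-V_k)(s).
\]
Subtract the same identity for $\widehat\pi_{k+1}$. The difference of the two
integrals is at most $e_k$, so
\[
\Psi(V^\pi-V_{k+1})\le\Psi(e_k)+\gamma\Psi(V^\pi-V_k)+\gamma\Psi(V_k-V_{k+1}).
\]
The choice $\pi=\widehat\pi_k$ gives $\Psi(V_k-V_{k+1})\le\Psi(e_k)/(1-\gamma)$.
Substituting this back,
\[
\Psi(V^\pi-V_{k+1})\le\gamma\Psi(V^\pi-V_k)+\frac{\Psi(e_k)}{1-\gamma}.
\]
Iterate, and use $\Psi(e_k)\le c_0\int e_k\dd\lambda_\cS$:
\[
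J(\pi)-J(\widehat\pi_K)\le\Psi(V^\pi-V_K)
\le\frac{2R_{\max}\gamma^K}{1-\gamma}
+\frac{c_0}{1-\gamma}\sum_{k=0}^{K-1}\gamma^{K-1-k}\int e_k\dd\lambda_\cS .
\]
Take $\pi=\pi^\star$, take expectations and insert \eqref{eq:meangap}. This
proves \eqref{eq:main}.

The continuity in Assumption~\ref{ass:mdp} serves only to ensure that
$\pi^\star$ exists. It makes the Bellman optimality operator a contraction of
$C(\cS)$, and a measurable greedy selector for its fixed point is optimal.
\end{proof}

\section{Auxiliary Results}
\label{app:aux}

\begin{lemma}[Whitney extension: Chapter VI, Theorem 4 of \citealp{stein1970}]
\label{lem:whitney}
Every $u\in\mathcal H^\beta(L)$ extends to a function on $\bR^d$ whose H\"older
norm, defined by the same formula on $\bR^d$, is at most $C(\beta,d)L$.
\end{lemma}

The compatibility conditions in that theorem follow from Taylor's formula,
because the cube is convex.

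\begin{lemma}[Reflection on an interval: \citealp{kruk2007}]
\label{lem:skorokhod}
For each continuous path $w$ with $w_0\in[0,1]$ there is a unique path
$y=w+\Lambda^0-\Lambda^1$ in $[0,1]$ such that each $\Lambda^j$ is continuous and
nondecreasing, starts at $0$ and increases only when $y=j$. The map
$w\mapsto y$ is measurable and nonanticipating.
\end{lemma}

\begin{lemma}[Occupation times: Corollary VI.1.6 of \citealp{revuz1999}]
\label{lem:occupation}
A continuous real semimartingale with quadratic variation $2\tau t$ almost
surely spends zero Lebesgue time in any given Lebesgue-null Borel set.
\end{lemma}

\begin{lemma}[\citealp{bobkov1999}; Proposition 3.1 of \citealp{bobkov2000}]
\label{lem:lsi}
\textup{(a)} If $\pi_F$ satisfies the LSI with constant $\alpha$, then
$W_1^2(\nu,\pi_F)\le(2/\alpha)\KL(\nu\|\pi_F)$ for all $\nu$.
\textup{(b)} If $F$ is $\rho$-strongly concave on $\cA$, then $\pi_F$ satisfies
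the LSI with constant $\rho/\tau$.
\end{lemma}

\end{document}
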